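# A SHORT PROOF OF STRONG CONVERGENCE FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tuyen's strong convergence theorems for an explicit Tikhonov regularization method, applied to a consistent split feasibility problem with multiple output sets in real Hilbert spaces. The regularizing operator is Lipschitz and strongly monotone. The step sizes $\varepsilon_n>0$ stay below a constant smaller than $2/(1+\sum_{i=1}^m\|T_i\|^2)$, where the $T_i$ are the transfer operators, and the regularization parameters $t_n>0$ satisfy $t_n\to0$ and $\sum\varepsilon_nt_n=\infty$. The proof expands one square and applies one penalty inequality. It needs no preliminary bound on the iterates, no asymptotic regularity and no subsequences.

**Keywords.** Multiple output sets; Penalty inequality; Regularization; Split feasibility problem.

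**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $T_i:H\to H_i$ be bounded linear operators. The *split feasibility problem with multiple output sets* reads:

$$\text{Find a point of }\ \Omega:=\{u\in C:\ T_iu\in Q_i,\ i=1,\dots,m\}.\tag{1.1}$$

We assume throughout that $\Omega\neq\emptyset$. The case $m=1$ goes back to Censor and Elfving [2], and the general case to Reich et al. [7].

In 2022, Reich and Tuyen [8] studied the method

$$w_{n+1}=w_n-\varepsilon_n[F(w_n)+t_nU(w_n)],\quad n\ge0,\tag{1.2}$$

where $w_0\in H$ is arbitrary, $U:H\to H$ is Lipschitz and strongly monotone, and

$$F:=I-P_C+\sum_{i=1}^mT_i^*(I-P_{Q_i})T_i.$$

Their conditions include $\varepsilon_n/t_n\to0$ and a restriction on $|t_{n+1}-t_n|$.

In 2025, Tuyen [11, Theorems 3.1–3.3] proved that (1.2) converges strongly to the solution of the variational inequality for $U$ over $\Omega$ under the following conditions, in which $K:=1+\sum_{i=1}^m\|T_i\|^2$:

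- (T1) $\{t_n\}\subset(0,1)$, $t_n\to0$ and $\sum_{n=0}^\infty t_n=\infty$;
- (T2) $\{\varepsilon_n\}\subset[a,b]\subset\big(0,\frac{2}{K+2t_n}\big)$ for all $n$.

Tuyen first treats $U=I$. The proof shows that $F$ is co-coercive, bounds the iterates, obtains $\|w_{n+1}-w_n\|\to0$ from Suzuki's lemma [10], identifies the weak cluster points by demiclosedness, and concludes with Xu's lemma [12]. A general $U$ is then handled by comparison with a second iteration.

Two shorter routes are known for methods of this type. The first replaces Suzuki's lemma by a lemma on nonmonotone real sequences, such as those of Maingé [5], Saejung and Yotkaew [9], and He and Yang [4]; see [1, Section 3.1] for a recent finite-dimensional version. A variant divides the residual by the vanishing parameter and places it in the error term of Xu's lemma, a device we recall from the work of Yao and coauthors (see, e.g., [15]). On this route one still bounds the iterates, selects a subsequence on which the residual vanishes, and examines its cluster points.

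The second route is due to Cominetti, Peypouquet and Sorin [3] in continuous time and to May [6] in discrete time. It controls the error through the minimizers of the regularized problems. May treats projected gradient methods for general smooth convex objectives, but requires that $U$ be a gradient and that $\{t_n\}$ decrease. His proof establishes the weak convergence of the regularized minimizers and the summability of $\|w_{n+1}-w_n\|^2$, and then applies Xu's lemma.

In this paper, we prove the strong convergence of (1.2), for every Lipschitz and strongly monotone $U$, under the conditions

- (C1) $0<\varepsilon_n\le b<2/K$ for all $n$;
- (C2) $t_n>0$, $t_n\to0$ and $\sum_{n=0}^\infty\varepsilon_nt_n=\infty$.

These follow from (T1) and (T2), so Tuyen's three theorems are included. Our contribution is the proof. We borrow the division of the residual by $t_n$ from the first route, and the use of an estimate independent of the iterates from the second. That estimate is Proposition 3.2, a form of the classical convergence of the penalty method. We prove it by noting that one of a sequence of nested convex sets must be empty. With it, a single expansion of $\|w_{n+1}-p\|^2$, where $p$ is the expected limit, gives a linear recursion that can be iterated directly. None of the intermediate steps listed above is needed. Section 4 applies the same argument to the relaxed method, and Section 5 illustrates the role of the conditions.

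## 2. PRELIMINARIES

Let $D$ be a nonempty closed convex subset of a real Hilbert space. The metric projection $P_D$ is nonexpansive, and $P_Du$ is the only point of $D$ such that

$$\langle u-P_Du,\ v-P_Du\rangle\le0\quad\text{for all }v\in D.\tag{2.1}$$

The distance $d(u,D)=\|u-P_Du\|$ is a continuous convex function of $u$. Convexity of $\|\cdot\|^2$ gives

$$\|x+y\|^2\le\frac{\|x\|^2}{\theta}+\frac{\|y\|^2}{1-\theta},\qquad0<\theta<1.\tag{2.2}$$

From now on, $0<\beta\le L$, and $U:H\to H$ satisfies

$$\|U(u)-U(v)\|\le L\|u-v\|,\qquad\langle U(u)-U(v),u-v\rangle\ge\beta\|u-v\|^2$$

for all $u,v\in H$. The set $\Omega$ is closed and convex.

The next two lemmas are classical. We include their proofs to keep the paper self-contained.

**Lemma 2.1.** *There is exactly one $p\in\Omega$ such that*

$$\langle U(p),u-p\rangle\ge0\quad\text{for all }u\in\Omega.\tag{2.3}$$

*Proof.* Put $\mu=\beta/L^2$. Expanding the square shows that $I-\mu U$ is Lipschitz with constant $\sqrt{1-\beta^2/L^2}<1$ (cf. [13]). Hence $P_\Omega(I-\mu U)$ has exactly one fixed point. By (2.1), its fixed points are the solutions of (2.3). $\square$

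**Lemma 2.2.** *Nonempty bounded closed convex sets $A_1\supset A_2\supset\cdots$ in $H$ have a common point.*

*Proof.* Put $x_k=P_{A_k}0$. For $l\ge k$ we have $x_l\in A_k$, so (2.1) gives $\|x_l-x_k\|^2\le\|x_l\|^2-\|x_k\|^2$. Thus the bounded sequence $\{\|x_k\|\}$ is nondecreasing, and $\{x_k\}$ is a Cauchy sequence. Its limit lies in every $A_k$. $\square$

## 3. MAIN RESULTS

Let $p$ be the solution of (2.3). Write $H_0=H$, $T_0=I$ and $Q_0=C$, and define

$$R(u):=\sum_{i=0}^md(T_iu,Q_i)^2.$$

This function is nonnegative, continuous and convex, and its zero set is $\Omega$. All that we need to know about $F$ is the following standard estimate.

**Proposition 3.1.** *For every $u\in H$,*

$$\langle F(u),u-p\rangle\ge R(u)\quad\text{and}\quad\|F(u)\|^2\le KR(u).$$

*Proof.* Put $r_i=T_iu-P_{Q_i}T_iu$, so that $F(u)=\sum_{i=0}^mT_i^*r_i$. Since $T_ip\in Q_i$, (2.1) gives

$$\langle T_i^*r_i,u-p\rangle=\|r_i\|^2+\langle r_i,P_{Q_i}T_iu-T_ip\rangle\ge\|r_i\|^2.$$

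Summing over $i$ proves the first inequality. The second follows from $\|F(u)\|\le\sum_{i=0}^m\|T_i\|\|r_i\|$ and the Cauchy–Schwarz inequality. $\square$

On $\Omega$, the quantity $\langle U(u),u-p\rangle$ controls $\|u-p\|^2$. The next proposition extends this control to all of $H$, at the cost of a large penalty and a small error.

**Proposition 3.2.** *Let $\Phi:H\to[0,\infty)$ be a lower semicontinuous convex function whose zero set is $\Omega$. For every $\delta>0$ there is $k\ge1$ such that*

$$2\langle U(u),u-p\rangle+k\Phi(u)\ge\beta\|u-p\|^2-\delta\quad\text{for all }u\in H.\tag{3.1}$$

*Proof.* Put $g(u)=\beta\|u-p\|^2+2\langle U(p),u-p\rangle$. By strong monotonicity,

$$2\langle U(u),u-p\rangle\ge\beta\|u-p\|^2+g(u).\tag{3.2}$$

It therefore suffices to show that one of the sets

$$A_k=\{u\in H:\ g(u)+k\Phi(u)\le-\delta\},\quad k=1,2,\dots,$$

is empty. These sets are closed, convex and decreasing, and they lie in the ball $B=\{u:g(u)\le0\}$. If none were empty, Lemma 2.2 would give a common point $u$. Letting $k\to\infty$ forces $\Phi(u)=0$, so $u\in\Omega$. Then $g(u)\ge0$ by (2.3), which contradicts $u\in A_1$. $\square$

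**Theorem 3.1.** *Let $\Omega\ne\emptyset$, let $U$ be $L$-Lipschitz and $\beta$-strongly monotone, and assume (C1) and (C2). Then, for every $w_0\in H$, the sequence $\{w_n\}$ defined by (1.2) converges strongly to the unique solution $p$ of (2.3).*

*Proof.* Put $s_n=\|w_n-p\|^2$. Choose $\theta\in(bK/2,1)$, and set $c=2-bK/\theta>0$ and $M=b/(1-\theta)$. By (2.2) and Proposition 3.1,

$$\begin{aligned}
s_{n+1}&=s_n-2\varepsilon_n\langle F(w_n)+t_nU(w_n),w_n-p\rangle+\varepsilon_n^2\|F(w_n)+t_nU(w_n)\|^2\\
&\le s_n-\varepsilon_nt_n\Big[2\langle U(w_n),w_n-p\rangle+\frac{c}{t_n}R(w_n)-Mt_n\|U(w_n)\|^2\Big].
\end{aligned}\tag{3.3}$$

Fix $\delta>0$. Since $c/t_n\to\infty$, Proposition 3.2 with $\Phi=R$ gives, for all large $n$,

$$2\langle U(w_n),w_n-p\rangle+\frac{c}{t_n}R(w_n)\ge\beta s_n-\delta.\tag{3.4}$$

Since $\|U(w_n)\|^2\le2L^2s_n+2\|U(p)\|^2$ and $t_n\to0$, we also have, for all large $n$,

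$$Mt_n\|U(w_n)\|^2\le\frac\beta2s_n+\delta.$$

So the bracket in (3.3) is eventually at least $\frac\beta2s_n-2\delta$. Put $\alpha_n=\beta\varepsilon_nt_n/2$, and note that $\alpha_n\to0$. There is then an $N$ such that, for all $n\ge N$, we have $\alpha_n<1$ and

$$s_{n+1}-\frac{4\delta}\beta\le(1-\alpha_n)\Big(s_n-\frac{4\delta}\beta\Big).$$

Iterating, and using $\sum\alpha_n=\infty$, we obtain

$$s_{n+1}-\frac{4\delta}\beta\le\Big(s_N-\frac{4\delta}\beta\Big)\prod_{j=N}^n(1-\alpha_j)\longrightarrow0.$$

Thus $\limsup_{n\to\infty}s_n\le4\delta/\beta$. Since $\delta>0$ is arbitrary, $s_n\to0$. $\square$

We now recover Theorems 3.1–3.3 of [11], where the constant $1/K$ is denoted by $\gamma_F$.

**Corollary 3.1.** *Let $\Omega\neq\emptyset$, and assume (T1) and (T2). Then the sequence defined by (1.2) converges strongly*

- i) *to $P_\Omega0$, if $U=I$;*
- ii) *to $P_\Omega\bar u$, if $U(u)=u-\bar u$ for a fixed $\bar u\in H$;*
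- iii) *to the unique solution of (2.3), if $U$ is any Lipschitz and strongly monotone operator.*

*Proof.* We have $b<2/(K+2t_0)<2/K$ and $\sum\varepsilon_nt_n\ge a\sum t_n=\infty$, so Theorem 3.1 gives iii). For $U(u)=u-\bar u$, (2.1) shows that the solution of (2.3) is $P_\Omega\bar u$. This gives ii) and i). $\square$

**Remark 3.1.** The proof does not use a positive lower bound on $\varepsilon_n$. Theorem 3.1 therefore also covers the vanishing step sizes of [8], which (T2) excludes. Indeed, the conditions of [8], as quoted in [11], include (C2) and $\varepsilon_n<\beta/(2KL)\le1/(2K)$.

## 4. RELAXED ITERATIVE METHODS

Following Yang [14], one may replace the sets by half-spaces containing them. Suppose that

$$Q_i=\{v\in H_i:\ h_i(v)\le0\},\quad i=0,1,\dots,m,$$

where, as before, $Q_0=C$. Each $h_i:H_i\to\mathbb R$ is assumed to be convex, lower semicontinuous and subdifferentiable, with $\partial h_i$ bounded on bounded sets. Given $w_n$, choose $\eta_{i,n}\in\partial h_i(T_iw_n)$ and put

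$$Q_{i,n}=\{v\in H_i:\ h_i(T_iw_n)\le\langle T_iw_n-v,\eta_{i,n}\rangle\}.$$

These sets are closed and convex, and $Q_i\subset Q_{i,n}$ by the subgradient inequality. The relaxed method is

$$w_{n+1}=w_n-\varepsilon_n[F_n(w_n)+t_nU(w_n)],\qquad F_n=\sum_{i=0}^mT_i^*(I-P_{Q_{i,n}})T_i.\tag{4.1}$$

The following result contains [11, Theorem 4.1], whose proof is omitted there.

**Theorem 4.1.** *Under the above assumptions on the functions $h_i$ and the hypotheses of Theorem 3.1, every sequence defined by (4.1) converges strongly to $p$.*

*Proof.* Put $R_n(u)=\sum_{i=0}^md(T_iu,Q_{i,n})^2$. Since $T_ip\in Q_{i,n}$, the proof of Proposition 3.1 applies to $F_n$ and $R_n$. Hence (3.3) holds with $R_n$ in place of $R$, and it remains only to check (3.4) with the same replacement.

Let $g$ and $B$ be as in the proof of Proposition 3.2. If $w_n\notin B$, then $g(w_n)>0$, and (3.4) follows from (3.2).

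Now suppose that $w_n\in B$. Let $\Lambda$ bound the norms of all subgradients of $h_i$ on $T_i(B)$, for $i=0,\dots,m$. Taking $v=P_{Q_{i,n}}T_iw_n$ in the definition of $Q_{i,n}$ gives $h_i(T_iw_n)\le\Lambda\,d(T_iw_n,Q_{i,n})$. Therefore

$$\Phi(w_n)\le\Lambda^2R_n(w_n),\quad\text{where }\ \Phi(u):=\sum_{i=0}^m\max\{h_i(T_iu),0\}^2.$$

This $\Phi$ satisfies the hypotheses of Proposition 3.2. With $k$ as in (3.1), we obtain (3.4) as soon as $c/t_n\ge k\Lambda^2$. The rest of the proof of Theorem 3.1 applies unchanged. $\square$

## 5. EXAMPLES

The following examples show that the main restrictions in (C1) and (C2) cannot be dropped. In each of them, $m=1$, $H=H_1=\mathbb R$ and $T_1=U=I$, so that $K=2$.

**Example 5.1.** Let $C=Q_1=\{0\}$ and $\varepsilon_n=1=2/K$. Then $w_{n+1}=-(1+t_n)w_n$. Under (C2), $|w_n|\to\infty$ whenever $w_0\neq0$. Thus $b=2/K$ is not admissible.

**Example 5.2.** Let $C=Q_1=\mathbb R$, so that $p=0$ and $w_{n+1}=(1-\varepsilon_nt_n)w_n$. If $\varepsilon_nt_n<1$ for all $n$, $\sum\varepsilon_nt_n<\infty$ and $w_0\ne0$, then $\{w_n\}$ has a nonzero limit.

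**Example 5.3.** Let $C=Q_1=\{1\}$ and $t_n=t>0$ for all $n$. The constant sequence $w_n=2/(2+t)$ satisfies (1.2), whereas $p=1$.

## REFERENCES

[1] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994), 221–239.

[3] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* 245 (2008), 3753–3763.

[4] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* 2013 (2013), 942315.

[5] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008), 899–912.

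[6] R. May, On the strong convergence of the gradient projection algorithm with Tikhonov regularizing term, arXiv:1910.07873 (2019).

[7] S. Reich, M. T. Truong, T. N. H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, *Optim. Lett.* 14 (2020), 2335–2353.

[8] S. Reich, T. M. Tuyen, Regularization methods for solving the split feasibility problem with multiple output sets in Hilbert spaces, *Topol. Methods Nonlinear Anal.* 60 (2022), 547–563.

[9] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* 75 (2012), 742–750.

[10] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.* 305 (2005), 227–239.

[11] T. M. Tuyen, Explicit iterative methods for the split feasibility problem with multiple output sets, published online 20 March 2025.

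[12] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.

[13] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, pp. 473–504, 2001.

[14] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.* 20 (2004), 1261–1266.

[15] Y. Yao, Z. Yao, A. A. N. Abdou, Y. J. Cho, Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis, *Fixed Point Theory Appl.* 2015 (2015), 205.
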